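# A direct proof of the max-flow min-cut theorem for polylinking networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Goemans, Iwata and Zenklusen that, in a finite polylinking network, the largest value of a flow equals the smallest value of a source-destination cut. The proof is self-contained and starts from Schrijver's axioms for polylinking systems. It needs no submodularity, convexity, intersection theorem or augmenting paths. Its core is a lemma that merges two flows, followed by an induction in which one vertex is made a source or a sink. As by-products we recover Schrijver's product theorem and, for integer-valued polylinking functions, the existence of an integral maximum flow.

**Keywords** Linking system · Polylinking network · Max-flow min-cut theorem · Linkage theorem

**Mathematics Subject Classification** 90C27 · 05B35

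## 1 Introduction

In this note, we derive max-flow min-cut duality for polylinking networks directly from the definition of the model. These networks were introduced by Goemans, Iwata and Zenklusen [5]. They have finitely many vertices, arranged in layers, and the transfers allowed between consecutive layers form a polylinking system in the sense of Schrijver [12]. The main theorem of [5] says that maximum flows and minimum cuts have the same value. It covers classical flows in acyclic graphs and a deterministic model of wireless networks. With only three layers, it already contains Edmonds' min-max formula for polymatroid intersection [1].

The proof in [5] iterates Schrijver's formula for the product of two polylinking systems [12, Theorem 6.7]. That formula is essentially the three-layer case of the theorem, so it carries the difficulty. For linking systems, its proofs by Kung [7] and Schrijver [13] rest on matroid intersection. Raja and Viswanath [10] prove a version of the theorem for bisubmodular capacity functions, using polymatroid intersection. To apply such a version to polylinking systems one also needs Schrijver's structure theorem [12, Theorem 6.3], by which every system is a polytope described by a bisubmodular function. The reduction to submodular flows in [5] relies on this structure theorem as well. Fujishige [4] gives a max-flow min-cut formula for networks without layers.

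Our proof uses neither the structure theorem nor an intersection theorem. Suppose that every cut has value at least $k$, and let $v$ be an inner vertex. By induction, there is a flow of value at least $k$ when $v$ is declared a sink, and another when $v$ is declared a source. We merge the two into a flow of value at least $k$ in the original network. The merging lemma is proved by one extremal choice and one application of each of the axioms (P2), (P3) and (P4) below.

Both steps have precursors. The merging lemma belongs to the family of linkage theorems of Mendelsohn and Dulmage [8], Pym [9], and Kundu and Lawler [6], to which Fleiner [2] gave a fixed-point approach. For two flows in a layered network, its conclusion is part of Schrijver's product theorem. Röhrle and Ulirsch [11, Proposition 3.1] give a direct argument that products of linking systems are linking systems, without treating the min-max formula. Induction on a single element is familiar from the proof of matroid intersection attributed to Woodall, and from proofs of Frank's separation theorem [3]. Those arguments uncross two sets by submodularity, whereas ours merges two flows. What we contribute is the proof of the merging lemma from the axioms and the short passage from it to duality.

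Section 2 contains the definitions and one elementary observation. The theorem is stated and proved in Sect. 3. Section 4, which is not needed for that proof, treats integral flows and products. We close with some comments in Sect. 5.

## 2 Polylinking systems

Let $[k]=\{1,\dots,k\}$. For a finite set $U$, a vector $x\in\mathbb R_+^U$ and $P\subseteq U$, put $x(P)=\sum_{v\in P}x(v)$ and $|x|=x(U)$. The vector $x$ *lies in* $P$ if it vanishes outside $P$. Its *restriction* to $P$ is obtained by setting the other coordinates to zero. Inequalities, the maximum $\vee$ and the minimum $\wedge$ are taken coordinatewise. A relation holds *on* $P$ if it holds in the coordinates of $P$, and *off* $P$ if it holds in those of $U\setminus P$.

### 2.1 The axioms

**Definition 1** ([12]) Let $V_1,V_2$ be finite sets, and let $L\subseteq\mathbb R_+^{V_1}\times\mathbb R_+^{V_2}$ be non-empty and compact. The triple $(V_1,V_2,L)$ is a *polylinking system* if the following hold for every $(x,y)\in L$.

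- (P1) $|x|=|y|$.
- (P2) Whenever $0\le a\le x$, there is $b\le y$ with $(a,b)\in L$.
- (P3) Whenever $0\le b\le y$, there is $a\le x$ with $(a,b)\in L$.
- (P4) Whenever $(x',y')\in L$, there is $(p,q)\in L$ with $x\le p\le x\vee x'$ and $y'\le q\le y\vee y'$.

By (P1) and (P2), the pair $(0,0)$ belongs to $L$.

### 2.2 Polylinking functions

The *polylinking function* of $(V_1,V_2,L)$ is given, for $P\subseteq V_1$ and $Q\subseteq V_2$, by
$$\lambda(P,Q)=\max\{x(P)-y(V_2\setminus Q)\mid (x,y)\in L\}.$$
The next observation is standard. We include its proof for completeness.

**Lemma 1** *The number $\lambda(P,Q)$ is the largest value of $|x|$ over all $(x,y)\in L$ such that $x$ lies in $P$ and $y$ lies in $Q$.*

*Proof* Every such pair satisfies $|x|=x(P)-y(V_2\setminus Q)\le\lambda(P,Q)$. Conversely, let $(x,y)\in L$ attain $\lambda(P,Q)$. Let $x'$ be the restriction of $x$ to $P$, and use (P2) to get $(x',y')\in L$ with $y'\le y$. Let $y''$ be the restriction of $y'$ to $Q$, and use (P3) to get $(x'',y'')\in L$ with $x''\le x'$. Then $x''$ lies in $P$, $y''$ lies in $Q$, and
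$$|x''|=|y''|=|y'|-y'(V_2\setminus Q)\ge x(P)-y(V_2\setminus Q)=\lambda(P,Q).\qquad\square$$

## 3 Flows and cuts

### 3.1 Polylinking networks

A *polylinking network* [5] consists of disjoint finite sets $V_1,\dots,V_r$, where $r\ge2$, and polylinking systems $(V_i,V_{i+1},L_i)$ for $i\in[r-1]$. Let $\lambda_i$ be the polylinking function of $L_i$.

A *flow* is a tuple $f=(f_1,\dots,f_r)$ with $(f_i,f_{i+1})\in L_i$ for all $i\in[r-1]$. Its value is $|f_1|$. A *cut* is a tuple $C=(C_1,\dots,C_r)$ with $C_i\subseteq V_i$, $C_1=V_1$ and $C_r=\emptyset$. We identify it with the set $\bigcup_i C_i$. Its value is
$$\kappa(C)=\sum_{i=1}^{r-1}\lambda_i(C_i,V_{i+1}\setminus C_{i+1}).$$

**Theorem 1** ([5, Theorem 1]) *For every polylinking network, the largest value of a flow equals the smallest value of a cut.*

### 3.2 Reduction to a single polylinking system

The induction will move vertices into the sets of sources and sinks, so it is convenient to forget the layers. Consider a polylinking system $(U,U,M)$ with polylinking function $\mu$. For $(x,y)\in M$, think of $x(v)$ as the amount leaving $v$ and of $y(v)$ as the amount entering $v$.

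Let $S,T\subseteq U$ be disjoint, and put $I=U\setminus(S\cup T)$. An *$S$-$T$ flow* is a pair $(x,y)\in M$ with
$$y=0\text{ on }S,\qquad x=0\text{ on }T,\qquad x=y\text{ on }I.$$
Its value is $x(S)$, which equals $y(T)$ by (P1). An *$S$-$T$ cut* is a set $C$ with $S\subseteq C\subseteq U\setminus T$. Its value is
$$\mu(C,U\setminus C)=\max\{x(C)-y(C)\mid(x,y)\in M\}.\tag{1}$$

**Theorem 2** *For every polylinking system $(U,U,M)$ and all disjoint $S,T\subseteq U$, the largest value of an $S$-$T$ flow equals the smallest value of an $S$-$T$ cut.*

Theorem 1 is a special case. Given a network, let $U=V_1\cup\dots\cup V_r$, and write $x_i$ for the part of $x\in\mathbb R_+^U$ indexed by $V_i$. Define
$$M=\{(x,y)\mid x_r=0,\ y_1=0,\ (x_i,y_{i+1})\in L_i\text{ for all }i\in[r-1]\}.\tag{2}$$
This is a Cartesian product of the sets $L_i$. It is non-empty and compact, and each axiom holds for $M$ because it holds in every factor. The $V_1$-$V_r$ flows $(x,y)$ correspond to the flows $(x_1,\dots,x_{r-1},y_r)$ of the network, with the same value. The $V_1$-$V_r$ cuts are the cuts of the network. Finally, the maximum in (1) splits over the factors, so that $\mu(C,U\setminus C)=\kappa(C)$.

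It remains to prove Theorem 2.

### 3.3 Merging two pairs

The following lemma says that (P4) can be combined with flow conservation on a prescribed set.

**Lemma 2** *Let $(U,U,M)$ be a polylinking system and $I\subseteq U$. Let $(x,y),(x',y')\in M$ satisfy $x\ge y$ on $I$ and $x'\le y'$ on $I$. Then there is $(p,q)\in M$ with $p=q$ on $I$ and*
$$x\le p\le x\vee x',\qquad y'\le q\le y\vee y'\qquad\text{off }I.\tag{3}$$

*Proof* Let $K$ be the set of all $(z,w)\in M$ such that
$$z\ge w\ \text{ on }I,\qquad\qquad x\le z\le x\vee x'\ \text{ and }\ w\le y\vee y'\ \text{ off }I.$$
This set is compact and contains $(x,y)$. Choose $(z,w)\in K$ minimizing $\sum_{v\in I}|z(v)-x'(v)|$. Moving a coordinate of $z$ towards that of $x'$ would decrease this sum. Hence
$$\text{if }(\tilde z,\tilde w)\in K\text{ and }z\wedge x'\le\tilde z\le z\vee x'\text{ on }I,\text{ then }\tilde z=z\text{ on }I.\tag{4}$$

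Let $b$ equal $z\wedge x'$ on $I$ and $y'$ off $I$. Since $b\le y'$, axiom (P3) gives $(a,b)\in M$ with $a\le x'$. Applying (P4) to $(z,w)$ and $(a,b)$, we obtain $(p,q)\in M$ with
$$z\le p\le z\vee x',\qquad b\le q\le w\vee b.$$
Off $I$, these inequalities imply (3). On $I$, both $w$ and $b$ are at most $z$, and so
$$z\wedge x'\le q\le z\le p\le z\vee x'\qquad\text{on }I.\tag{5}$$
Thus $(p,q)\in K$, and (4) gives $p=z$ on $I$.

Now let $p'$ equal $q$ on $I$ and $p$ off $I$. Since $p'\le p$, axiom (P2) gives $(p',q')\in M$ with $q'\le q$. This pair also belongs to $K$. By (5) and (4) we have $p'=z$ on $I$, that is, $q=z$ on $I$. Hence $p=q$ on $I$. $\square$

### 3.4 Max-flow min-cut duality

*Proof of Theorem 2* If $(x,y)$ is an $S$-$T$ flow and $C$ is an $S$-$T$ cut, then $x(S)=x(C)-y(C)\le\mu(C,U\setminus C)$ by (1).

Conversely, suppose that every $S$-$T$ cut has value at least $k$. We find an $S$-$T$ flow of value at least $k$ by induction on the size of $I=U\setminus(S\cup T)$. If $I=\emptyset$, then $S$ is a cut, and Lemma 1 provides a flow of value $\mu(S,T)\ge k$.

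Otherwise, pick $v\in I$. All $S$-$(T\cup\{v\})$ cuts and all $(S\cup\{v\})$-$T$ cuts are $S$-$T$ cuts. By induction there are

- an $S$-$(T\cup\{v\})$ flow $(x,y)$ with $x(S)\ge k$, and
- an $(S\cup\{v\})$-$T$ flow $(x',y')$ with $y'(T)\ge k$.

Apply Lemma 2 to these pairs and the set $I\setminus\{v\}$. The resulting pair $(p,q)$ has $p=q$ on $I\setminus\{v\}$, and (3) shows that
$$q=0\text{ on }S,\qquad p=0\text{ on }T,\qquad p(S)\ge k,\qquad q(T)\ge k.$$
Only conservation at $v$ may fail. We restore it by merging with the zero pair.

If $p(v)\ge q(v)$, apply Lemma 2 to $(p,q)$, $(0,0)$ and the set $I$. Off $I$, this keeps $p$ and does not increase $q$. The result is therefore an $S$-$T$ flow of value $p(S)\ge k$.

If $p(v)<q(v)$, apply Lemma 2 to $(0,0)$, $(p,q)$ and the set $I$. Off $I$, this keeps $q$ and does not increase $p$. The result is an $S$-$T$ flow of value $q(T)\ge k$. $\square$

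This completes the proof of Theorem 1.

## 4 Integral flows and products

### 4.1 Integral flows

In the proofs above, new vectors arise only from the axioms, from $\wedge$ and $\vee$, and by copying coordinates or setting them to zero. The proofs therefore remain valid when every vector, including those in Definition 1, is required to be integral. For 0/1 vectors, the axioms are then the usual set axioms for linking systems [13]. In that setting the argument yields a 0/1 flow whose value is that of a minimum cut.

For systems of real vectors, the existence of an integral maximum flow, which is known from [5], can be deduced from Theorem 1.

**Corollary 1** *If all polylinking functions of a polylinking network are integer-valued, then the network has an integral maximum flow.*

*Proof* For a non-negative integral vector $c=(c_1,\dots,c_r)$, let $\phi(c)$ be the largest value of a flow $f\le c$. To impose this bound, replace each layer $V_i$ by two consecutive copies linked by $\{(t,t)\mid 0\le t\le c_i\}$. This is a polylinking system with the integer-valued function $(P,Q)\mapsto c_i(P\cap Q)$. By Theorem 1, $\phi(c)$ is an integer.

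Let $\phi^*$ be the maximum flow value. Choose an integral $c$ that is minimal subject to $\phi(c)=\phi^*$, and a maximum flow $f\le c$. Suppose that $f(v)<c(v)$ for some vertex $v$, and let $c'$ arise from $c$ by subtracting $1$ at $v$. Lower $f(v)$ by $\delta=\max\{0,f(v)-c'(v)\}<1$. Propagate the change to the later layers by (P2) and to the earlier layers by (P3). This gives a flow bounded by $c'$, of value $\phi^*-\delta>\phi^*-1$. Since $\phi(c')$ and $\phi^*$ are integers, $\phi(c')=\phi^*$, contrary to the choice of $c$. Hence $f=c$. $\square$

### 4.2 Products of polylinking systems

The result on which the proof in [5] is based now becomes a consequence.

**Corollary 2** ([12, Theorem 6.7]) *For a polylinking network with three layers, let $L_1\star L_2$ be the set of pairs $(f_1,f_3)$ that extend to a flow $(f_1,f_2,f_3)$. Then $(V_1,V_3,L_1\star L_2)$ is a polylinking system, and its polylinking function is*
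$$(P_1,P_3)\mapsto\min_{P_2\subseteq V_2}\{\lambda_1(P_1,P_2)+\lambda_2(V_2\setminus P_2,P_3)\}.$$

*Proof* The set $L_1\star L_2$ is a projection of the non-empty compact set of flows. Axioms (P1)–(P3) follow by applying them in one system and then in the other. Axiom (P4) is Lemma 2 for the system (2), with $I=V_2$.

Given $P_1$ and $P_3$, keep only the pairs of $L_1$ whose first vector lies in $P_1$, and the pairs of $L_2$ whose second vector lies in $P_3$. The axioms persist, so we obtain a network with layers $P_1,V_2,P_3$. By Lemma 1, its polylinking functions are restrictions of $\lambda_1$ and $\lambda_2$, and its maximum flow value is the polylinking function of $L_1\star L_2$ at $(P_1,P_3)$. Theorem 1 gives the formula. $\square$

## 5 Conclusion

The max-flow min-cut theorem for polylinking networks has been derived from the axioms by a merging lemma and an induction on the inner vertices. The same argument applies to real and to integral vectors, and it makes no use of the layers. It is an existence proof: the induction branches at every inner vertex, so it does not replace the polynomial-time algorithms of [5]. The integrality of the whole flow polytope, which is also shown there, is not treated here.
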